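# Partitioning procedure for stochastic polynomial optimization with continuous distributions: polynomial time at bounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nested problems in which piecewise polynomials on the unit cube, with rational coefficients, are added, multiplied, minimized, maximized and integrated. A problem of length $L$ (exponents in unary) with at most $h$ nested one-variable optimizations and integrations is evaluated to absolute error $2^{-\ell}$ in deterministic time $(L+\ell)^{2^{O(h)}}$. The total number of variables is unrestricted, and no convexity, continuity or constraint qualification is assumed. Hence nonconvex multistage stochastic polynomial programs with piecewise polynomial densities are solvable in polynomial time for fixed horizon and dimension. Almost sure feasibility is decided exactly, and a feasible $2^{-\ell}$-optimal policy is returned if the program is feasible. The same bound holds for constrained polynomial optimization and for volumes of semialgebraic sets of treedepth $h$. For these two tasks the exponent must be exponential in $h$, unless the exponential time hypothesis fails. For control problems of fixed dimension with Gaussian noise of standard deviation $\sigma$, stopped on leaving the cube, the time is also polynomial in the horizon and in $1/\sigma$.

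**Keywords** Polynomial optimization · Benders decomposition · Stochastic programming · Treedepth · Rational approximation

## 1 Introduction

Decomposition methods fix a few complicating variables, so that the remaining problem splits into smaller subproblems. The optimal values of the subproblems are then summed or averaged in a master problem [10]. Kleniati, Parpas and Rustem [15] carried this scheme over to the nonconvex polynomial optimization problem (POP). Their convergence theorem is asymptotic and assumes that optimal polynomial multipliers exist and are locally bounded. They ask about finite convergence, and they propose using sparsity to obtain many small subproblems. Behind both points lies the question of when partitioning makes a nonconvex problem tractable.

We study this question for the following class of problems. All variables range over $[0,1]$. Rational constants, variables, and indicators $[P\ge 0]\in\{0,1\}$ of polynomial inequalities with rational coefficients are *expressions*. If $f$ and $g$ are expressions, so are $f+g$, $fg$ and the four *eliminations*

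$$
\inf_x f,\qquad \sup_x f,\qquad \operatorname*{ess\,sup}_x f,\qquad \int_0^1 f\,dx, \tag{1}
$$

where $x$ is a single variable. An expression without eliminations is called *piecewise polynomial*. The *length* of an expression is the number of bits needed to write it as a formula, with powers written as repeated products. Its *depth* is the number of free variables plus the largest number of nested eliminations.

Exact elimination breaks down at small depth. The expression

$$
\sum_{s=1}^N\sup_{x_s}\,x_s\,[\,y+s-(N+1)x_s^2\ge0\,]=\sum_{s=1}^N\sqrt{\frac{y+s}{N+1}}
$$

has depth two and algebraic degree $2^N$. The expression $\iint[y-x_1x_2\ge0]\,dx_1dx_2=y-y\ln y$ is not algebraic at all. On the other hand, a grid that achieves accuracy $\varepsilon$ has size exponential in $\log(1/\varepsilon)$.

For POPs of bounded treewidth, Bienstock and Muñoz [2] give linear programs of size polynomial in $1/\varepsilon$, with approximately satisfied constraints. Del Pia and Khajavirad [8] solve box-constrained quadratic programs on forests, and show that quartic objectives are strongly NP-hard on paths. Khajavirad [14] identifies further tractable box-constrained classes. For nonconvex two-stage stochastic programs, Zhong, Cui and Nie [21] approximate the recourse function from below by polynomials.

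With continuous distributions, even linear two-stage programs are #P-hard when the dimension varies [12]. In fixed dimension and horizon, Forcier, Gaubert and Leclère [9] obtain polynomial time for linear programs in which only the costs are continuously distributed. For dynamic programs given by Lipschitz oracles, a power of $1/\varepsilon$ is unavoidable [4]. Lairez, Mezzarobba and Safey El Din [16] compute the volume of a fixed compact semialgebraic set in time essentially linear in the number of digits.

**Contribution** Theorem 7 approximates an expression of length $L$ and depth $h$, uniformly to within $2^{-\ell}$, by a piecewise rational function in time $(L+\ell)^{2^{O(h)}}$. Thus sums, products and integrals can be added to quantifier elimination while keeping the form of Collins' bound [6]. Theorem 8 applies this to nonconvex stochastic programs with continuous randomness in both costs and constraints. We know of no earlier bound for such programs that is polynomial in both $L$ and $\ell$, even in fixed dimension. Corollary 1 treats constrained POPs and volumes. Theorem 9 removes the bound on the horizon when the noise is Gaussian. Theorem 10 gives conditional lower bounds: the exponent $2^{O(h)}$ has the right form, and bounded treedepth is the exact limit of tractability among graph classes closed under subgraphs.

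The main tool is Theorem 3, a rational formula for a root of a polynomial with parameters. Its size is polynomial in the degree and in the number of correct digits, with an exponent that does not depend on the number of parameters. It is related in spirit to Newman's approximation of $|x|$ [18] and to the complex cells of Binyamini and Novikov [3], but uses neither.

Sect. 2 collects the results that we quote. Sect. 3 develops the procedure and bounds its cost. Sect. 4 contains the applications and lower bounds, and Sect. 5 concludes.

**Notation** For a polynomial, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to its coefficient vector. All constants in $O(\cdot)$ are absolute. Time means deterministic bit complexity, and $h,\ell\ge1$ are integers.

## 2 Elimination over the reals: relevant theory

An integer polynomial $P$ has *weight at most* $W$ if $\deg P\le W$ and $\|P\|_1\le2^W$. A *fraction* of weight at most $W$ is a pair $A/B$ of such polynomials, not necessarily reduced. It is *defined on* a set $C$ if $B$ has no zero in $C$. For $W\ge2$, a family of polynomials is *$W$-bounded* if it has at most $W$ members, each of weight at most $W$.

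The sum or product of fractions of weights at most $W_1$ and $W_2$ has weight at most $W_1+W_2+1$. For data of weight at most $W$, determinants and derivatives of order at most $W$ have weight $W^{O(1)}$. So does the result of substituting a fraction for one variable. For derivatives of fractions we use

$$
\partial_x^j(A/B)=A_j/B^{j+1},\qquad A_0=A,\quad A_{j+1}=B\,\partial_xA_j-(j+1)A_j\,\partial_xB. \tag{2}
$$

None of these bounds involves the number of variables.

A set is *$\mathscr Q$-invariant* if each member of the family $\mathscr Q$ has constant sign ($-1$, $0$ or $1$) on it. Let $\mathscr Q\subset\mathbb Z[y,x]$, with $x$ a single variable. The family $\mathrm{El}_x(\mathscr Q)\subset\mathbb Z[y]$ consists of all coefficients in $x$ of members of $\mathscr Q$, and all principal subresultant coefficients of pairs $(P,\partial_xP)$ and $(P,Q)$, where $P,Q$ are truncations in $x$ of members of $\mathscr Q$. If $\mathscr Q$ is $W$-bounded, then $\mathrm{El}_x(\mathscr Q)$ is $W^{O(1)}$-bounded.

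**Theorem 1** (Collins [6]; [1, Theorem 5.16]) *Let $C$ be a connected, semialgebraic, $\mathrm{El}_x(\mathscr Q)$-invariant set. There are continuous semialgebraic functions $a_1<\dots<a_m$ on $C$ whose values at $y$ are the real roots of the nonzero polynomials $P(y,\cdot)$, $P\in\mathscr Q$. Their graphs, and the bands into which they divide $C\times\mathbb R$, are connected and $\mathscr Q$-invariant.*

We call the $a_i$ the *sections* of $\mathscr Q$ over $C$, and the graphs and bands its *cells*. The degree of each $P(y,\cdot)$ is constant on $C$. Hence a $\mathscr Q$-invariant subset of $C\times\mathbb R$ lies either in the union of the graphs or in the union of the bands. The graphs are disjoint and relatively closed, and the bands are disjoint and relatively open. Therefore

$$
\text{a connected $\mathscr Q$-invariant subset of $C\times\mathbb R$ lies in one cell.} \tag{3}
$$

**Theorem 2** ([1, Chaps. 11, 14, 16]) *Consider a prenex first-order formula over $\mathbb R$ of length at most $\Omega$, with $k$ variables in all and polynomials of weight at most $\Omega$. The following can be computed in time $\Omega^{2^{O(k)}}$: an equivalent quantifier-free formula; quantifier-free descriptions of the connected components of the set it defines; and a cylindrical decomposition adapted to its polynomials, with an algebraic sample point and the signs of the polynomials in each cell.*

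Finally, let $\phi$ be a complex polynomial in two variables with partial degrees at most $d_1,d_2$. Its Mahler measure $\mathsf M(\phi)$ is the geometric mean of $|\phi|$ on the unit torus $\mathbb T^2$. It is multiplicative and satisfies [17]

$$
2^{-d_1-d_2}\|\phi\|_1\le\mathsf M(\phi)\le\max_{\mathbb T^2}|\phi|. \tag{4}
$$

## 3 Partitioning procedure for nested problems

When algebraic functions are summed their degrees multiply, whereas the degrees of fractions add. The procedure therefore replaces the value of every subproblem by a piecewise rational function before passing it to the master problem.

### 3.1 Rational formulas for roots

Let $P\in\mathbb R[t]$ have degree $d\ge1$, largest coefficient of modulus $1$, and a root $a\in[-1,1]$. Let $0<\eta<1$ and $0<\delta\le\frac18(\eta/3)^d$. Suppose that we know the derivatives at $a$ roughly, in the form of real numbers $c_1,\dots,c_d$ with

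$$
|c_j|\le|P^{(j)}(a)|,\qquad |P^{(j)}(a)-c_j|\le\frac{m_j}{10},\qquad\text{where } m_j=\max\{|c_j|,\delta\}. \tag{5}
$$

Define the test polynomials

$$
\tau_0(t)=t,\qquad \tau_j(t)=\frac{10\,(P^{(j)}(t)-c_j)}{m_j},\quad j=1,\dots,d.
$$

Then $|\tau_j(a)|\le1$ for all $j$. Thom's lemma says that the signs of the derivatives distinguish the real roots [7]. We need a quantitative form that also excludes complex roots.

**Lemma 1** *If $b\in\mathbb C$ is a root of $P$ and $|\tau_j(b)|\le2$ for $j=0,\dots,d$, then $|b-a|\le\eta$.*

*Proof* Put $s=b-a$, so that $|s|\le3$. Let $Q(t)=P(a+st)$ and

$$
U=\max_{j\ge1}|Q^{(j)}(0)|,\qquad \Delta_j=Q^{(j)}(1)-Q^{(j)}(0).
$$

We have $\Delta_0=0$, and $\Delta_j=0$ for $j>d$. For $1\le j\le d$, the hypothesis and (5) give

$$
|\Delta_j|\le\tfrac3{10}m_j|s|^j\le\tfrac3{10}\max\{U,3^d\delta\}.
$$

On polynomials, $\partial=\frac{\partial}{e^\partial-1}(e^\partial-1)$. In terms of the Bernoulli numbers $\mathsf B_i$, this reads

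$$
Q^{(j)}(0)=\sum_{i\ge0}\frac{\mathsf B_i}{i!}\,\Delta_{i+j-1},\qquad j\ge1 .
$$

Since $\sum_i|\mathsf B_i|/i!=\frac52-\frac12\cot\frac12<2$, we get $U\le\frac35\max\{U,3^d\delta\}$. Thus $U\le3^d\delta\le\eta^d/8$.

Taylor expansion at $a$ gives $1\le\|P\|_1\le\sum_{j\ge1}|P^{(j)}(a)|2^j/j!$. As $e^2<8$, some $j\in\{1,\dots,d\}$ has $|P^{(j)}(a)|\ge1/8$. For this $j$ we have $|s|^j\le8U\le\eta^d$, whence $|s|\le\eta$. □

We now recover $a$ from the tests. Let $\Gamma$ be the companion matrix of $P$ divided by its leading coefficient. Let $M$ be an integer with $2^{2-M}\le\eta$, and consider

$$
\det\Big(uI+u'\Gamma+\sum_{j=0}^d\lambda^j\tau_j(\Gamma)^M\Big). \tag{6}
$$

Let $\Phi,\Psi\in\mathbb R[u,\lambda]$ be its derivatives with respect to $u$ and $u'$, both taken at $u'=0$. Differentiating such a determinant is the classical device behind rational univariate representations [20]. Here the $M$th powers suppress the distant roots.

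**Lemma 2** *We have $\Phi\ne0$ and*

$$
\left|\frac{\langle\Phi,\Psi\rangle}{\langle\Phi,\Phi\rangle}-a\right|\le2^{7d^2}\eta .
$$

*Proof* Let $b_1,\dots,b_d$ be the roots with multiplicity, and put $\phi_\nu=u+\sum_j\lambda^j\tau_j(b_\nu)^M$. Then (6) equals $\prod_\nu(\phi_\nu+u'b_\nu)$, so

$$
\Psi-a\Phi=\sum_\nu(b_\nu-a)\prod_{\nu'\ne\nu}\phi_{\nu'} .
$$

We claim that $|b_\nu-a|\le\eta\|\phi_\nu\|_1$. Let $\mu=\max_j|\tau_j(b_\nu)|$. If $\mu\le2$, the claim follows from Lemma 1 and $\|\phi_\nu\|_1\ge1$. Otherwise $|b_\nu-a|\le2\mu\le2^{2-M}\mu^M\le\eta\|\phi_\nu\|_1$. Consequently,

$$
\|\Psi-a\Phi\|_2\le d\,\eta\prod_\nu\|\phi_\nu\|_1. \tag{7}
$$

Let $\Pi=\prod_\nu\phi_\nu$, so that $\Phi=\partial_u\Pi$. For $|\lambda|=1$, the factor belonging to $a$ vanishes at a point $u_0$ with $|u_0|\le d+1$. Integrating $\Phi$ along a segment from $u_0$ gives $\max_{\mathbb T^2}|\Pi|\le(d+2)^d\|\Phi\|_1$. Since $\Phi$ has at most $d^3$ coefficients, $\|\Phi\|_1\le d^2\|\Phi\|_2$. By (4),

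$$
1\le\prod_\nu\|\phi_\nu\|_1\le2^{d(d+1)}\mathsf M(\Pi)\le2^{d(d+1)}(d+2)^dd^2\|\Phi\|_2 .
$$

Hence $\Phi\neq0$, and (7) gives $\|\Psi-a\Phi\|_2\le2^{7d^2}\eta\|\Phi\|_2$. The Cauchy–Schwarz inequality completes the proof. □

The estimate holds for multiple and clustered roots, and for arbitrarily small leading coefficients. This is what makes it uniform in parameters.

**Theorem 3** (Rational Sections) *From an integer $W\ge2$ and a $W$-bounded family $\mathscr Q\subset\mathbb Z[y,x]$ one can construct a $W^{O(1)}$-bounded family $\mathrm{Rat}_W(\mathscr Q)\subset\mathbb Z[y]$, containing $\mathrm{El}_x(\mathscr Q)$, with the following property. Let $C$ be connected, semialgebraic and $\mathrm{Rat}_W(\mathscr Q)$-invariant. For every section $a$ of $\mathscr Q$ over $C$ with $|a|\le1$, there is a fraction $\tilde a$ of weight $W^{O(1)}$, defined on $C$, such that $|\tilde a-a|\le2^{-W}$ on $C$.*

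*Proof* Set $\eta=2^{-8W^2}$, $\delta=\frac18(\eta/3)^W$ and $M=8W^2+2$. Let $G$ consist of $0$ and all numbers $\pm\frac\delta{10}(\frac{11}{10})^i$, $i\ge0$, of modulus at most $(W+1)!$. There are $W^{O(1)}$ of them, each with $W^{O(1)}$ bits. For each $P=\sum_ip_i(y)x^i\in\mathscr Q$, add to $\mathscr Q$ the polynomials

$$
p_i^2-p_{i'}^2,\qquad \partial_x^jP-c\,p_i\qquad(0\le i,i'\le W,\ 1\le j\le W,\ c\in G),
$$

with denominators cleared. Call the result $\mathscr Q^\#$, and put $\mathrm{Rat}_W(\mathscr Q)=\mathrm{El}_x(\mathscr Q^\#)$.

The section $a$ is a root of some $P\in\mathscr Q$ whose degree $d\ge1$ in $x$ is constant on $C$. One coefficient $p_i$ has the largest modulus throughout $C$, and its sign is constant. Let $\hat P=P/p_i$.

By (3), the graph of $a$ is a union of cells of $\mathscr Q^\#$. Every cell projects onto $C$, so this graph is a single cell. Therefore the position of $\partial_x^j\hat P(y,a(y))$ relative to each point of $G$ is independent of $y\in C$. The modulus of this derivative is at most $(W+1)!$. Let $c_j$ be the point of $G$ of largest modulus in the closed segment from $0$ to the derivative. Then $c_j$ is independent of $y$, and (5) holds for $\hat P(y,\cdot)$ at every $y\in C$.

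Take $\tilde a=\langle\Phi,\Psi\rangle/\langle\Phi,\Phi\rangle$. By Lemma 2 its error is at most $2^{-W^2}$. Multiply the matrix in (6) by $(Np_ip_d^{\,d})^M$, where the integer $N$ has $W^{O(1)}$ bits and clears the constants in the $\tau_j$. This factor has no zero on $C$ and does not change $\tilde a$. The entries become integer polynomials of weight $W^{O(1)}$, and so do the numerator and denominator of $\tilde a$. The denominator has no zero on $C$, because $\Phi\ne0$ at every point. □

### 3.2 Derivation of the master problem

Three manipulations are needed: projection, optimization and integration. Passing all polynomials of all pieces to the next stage would raise their number to a power depending on the dimension. We avoid this by letting each piece keep its own list.

**Definition 1** A *tower* of height $r$ on $[0,1]^k$ is a rooted tree of connected semialgebraic sets. Its root, at level $0$, is the cube, and all its leaves are at level $r$. A node $C$ at level $j<r$ carries a family $\mathscr P_C$. The children of $C$ are the connected components of the sets into which the signs of $\mathscr P_C$ divide $C$. A *tower function* is given on each leaf by a fraction defined on that leaf. The *width* is at most $w\ge2$ if the families at level $j$ are $w^{2^j}$-bounded and the fractions, if present, have weight at most $w^{2^r}$.

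The height can always be increased by attaching empty families.

**Lemma 3** *The sum and the product of two tower functions of height $r$ and widths at most $w_1,w_2$ are tower functions of height $r$ and width at most $w_1+w_2+1$.*

*Proof* Build a tower from the root down. Inductively, each of its nodes lies in one node of the same level of each given tower. Attach the union of their two families. Each child is connected and invariant for both families, so the induction continues. On the leaves, add or multiply the fractions. □

**Theorem 4** (Projection) *Let $\mathscr T$ be a tower of height $r$ and width at most $w$ in the variables $(y,x)\in[0,1]^{k+1}$. There is a tower $\mathscr T'$ on $[0,1]^k$, of height $r$ and width $w^{O(1)}$, with the following property. Each leaf $C$ has a $w^{O(2^r)}$-bounded family $\mathscr Q_C\supseteq\{x,x-1\}$ such that $C$ is $\mathrm{El}_x(\mathscr Q_C)$-invariant, and every cell of $\mathscr Q_C$ in $C\times[0,1]$ lies in a leaf of $\mathscr T$.*

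*Proof* We construct such a family for every node $C$ at level $j$, so that its cells in $C\times[0,1]$ lie in nodes of $\mathscr T$ at level $j$. At the root take $\{x,x-1\}$.

Given $C$ at level $j<r$, let $\mathscr Q^+$ be the union of $\mathscr Q_C$ and the families of those level-$j$ nodes of $\mathscr T$ that contain one of its cells. Attach $\mathrm{El}_x(\mathscr Q^+)$ to $C$, and put $\mathscr Q_{C'}=\mathscr Q^+$ for every child $C'$. By (3), a cell of $\mathscr Q^+$ in $C'\times[0,1]$ lies in a cell of $\mathscr Q_C$, and hence in one of those nodes. It is connected and invariant for that node's family, so it lies in a child of that node.

Let $n_j$ be the largest number of cells in $C\times[0,1]$ at level $j$; thus $n_0=3$. We add at most $n_jw^{2^j}$ polynomials of degree at most $w^{2^j}$, and every new section creates two cells. Hence

$$
n_{j+1}\le n_j\big(1+2w^{2^{j+1}}\big)\le n_jw^{2^{j+2}},
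$$

which gives $n_j\le w^{2^{j+2}}$. So $\mathscr Q^+$ and $\mathrm{El}_x(\mathscr Q^+)$ are $w^{O(2^j)}$-bounded. □

**Theorem 5** (Optimization) *Let $f(y,x)$ be a tower function of height $r$ and width at most $w$, with $|f|\le1$. Each of $\inf_xf$, $\sup_xf$ and $\operatorname{ess\,sup}_xf$ is uniformly within $2^{-\ell}$ of a tower function of height $r+1$ and width $(w+\ell)^{O(1)}$.*

*Proof* Apply Theorem 4 and fix a leaf $C$. On each cell $E$ of $\mathscr Q_C$ in $C\times[0,1]$, the function $f$ is a fraction $A_E/B_E$. With a new variable $z$, put

$$
\mathscr F=\mathscr Q_C\cup\{A_E-zB_E\}_E,\qquad \mathscr G=\mathrm{El}_x(\mathscr F)\subset\mathbb Z[y,z].
$$

Choose $W=(w+\ell)^{O(2^r)}$ such that $W\ge\ell$ and $\mathscr G$ is $W$-bounded. Attach $\mathrm{Rat}_W(\mathscr G)$ to $C$, with $z$ as the last variable, and let $C'$ be a child.

Two applications of Theorem 1 divide $C'\times\mathbb R^2$ into connected $\mathscr F$-invariant sets, each of which projects onto a cell of $\mathscr G$. By (3), the image of each such set in $(y,x)$-space lies in one cell of $\mathscr Q_C$. It follows that, for each $E$, the set

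$$
\{(y,z,x): y\in C',\ (y,x)\in E,\ z=f(y,x)\}
$$

is a union of these sets. Its image $Z_E$ in $(y,z)$-space is thus a union of cells of $\mathscr G$, contained in $|z|\le1$.

The lower and upper boundaries of $\bigcup_EZ_E$ are therefore sections of $\mathscr G$. They equal $\inf_xf$ and $\sup_xf$. Since $f$ is continuous on each band, the essential supremum is the upper boundary of the union taken over bands $E$ only, which is again a section. Theorem 3 supplies the required fraction on $C'$. □

For integration we use a graded rule. Subdividing until high derivatives keep their sign is an idea from the Yomdin–Gromov lemma [11].

**Lemma 4** *For every integer $q\ge2$ there are $O(q)$ rational nodes $t_\nu\in(0,1)$ and rational numbers $\gamma_{\nu j}$, $0\le j<q$, computable in time $q^{O(1)}$, with the following property. If $g\in C^{q+1}[0,1]$, $|g|\le1$, and neither $g^{(q)}$ nor $g^{(q+1)}$ changes sign, then*

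$$
\Big|\int_0^1g-\sum_{\nu,j}\gamma_{\nu j}\,g^{(j)}(t_\nu)\Big|\le3\cdot2^{-q}.
$$

*Proof* Let $t\in(0,1)$ and $\rho=\min\{t,1-t\}$. The function $|g^{(q)}|$ is monotone, so it is at least $|g^{(q)}(t)|$ on one of $[t-\rho,t]$ and $[t,t+\rho]$. On that interval, the $q$th difference of $g$ with step $\rho/q$ has modulus at most $2^q$. It also equals $(\rho/q)^qg^{(q)}(\theta)$ for some $\theta$ in the interval. Hence $|g^{(q)}(t)|/q!\le(2e/\rho)^q$.

Cut each interval $[2^{-i-1},2^{-i}]$, $1\le i<q$, and its mirror image about $1/2$, into eight equal parts. On each part integrate the Taylor polynomial of degree $q-1$ at the midpoint. The pointwise error is at most $(2e/16)^q\le2^{-q}$. The two omitted end intervals contribute at most $2\cdot2^{-q}$. □

**Theorem 6** (Integration) *Under the hypotheses of Theorem 5, $\int_0^1f\,dx$ is uniformly within $2^{-\ell}$ of a tower function of height $r+2$ and width $(w+\ell)^{O(1)}$.*

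*Proof* Apply Theorem 4, fix a leaf $C$, and put $q=\ell+3$. Let $\mathscr G$ consist of $\mathscr Q_C$ and the numerators (2) of $\partial_x^qf$ and $\partial_x^{q+1}f$ on all bands in $C\times[0,1]$. This family is $W_0$-bounded for some integer $W_0=(w+\ell)^{O(2^r)}$. Put $W=W_0^2+\ell+4$ and $\delta=2^{1-W}$. Attach $\mathrm{Rat}_W(\mathscr G)$ to $C$.

Over a child $C'$, let $0=a_0<\dots<a_m=1$ be the sections of $\mathscr G$ in $[0,1]$, so that $m\le W_0^2$. Theorem 3 gives fractions with $|\tilde a_i-a_i|<\delta$. Set

$$
\alpha_i=\tilde a_{i-1}+\delta,\qquad \beta_i=\tilde a_i-\delta .
$$

Attach to $C'$ the numerators and denominators of all $\beta_i-\alpha_i$. On a child $C''$ of $C'$, the set $J=\{i:\beta_i>\alpha_i\}$ is constant. For $i\in J$ we have $[\alpha_i,\beta_i]\subset(a_{i-1},a_i)$. These intervals cover $[0,1]$ up to a set of length at most $4m\delta\le2^{-\ell-1}$.

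For $i\in J$, the function $f$ is a single fraction $R_i$ between $a_{i-1}$ and $a_i$. For each $y\in C''$, the function $t\mapsto R_i(y,\alpha_i+t(\beta_i-\alpha_i))$ satisfies the hypotheses of Lemma 4. Therefore

$$
\sum_{i\in J}\sum_{\nu,j}\gamma_{\nu j}\,(\beta_i-\alpha_i)^{j+1}\,(\partial_x^jR_i)\big(y,\alpha_i+t_\nu(\beta_i-\alpha_i)\big)
$$

differs from the integral by at most $2^{-\ell-1}+3\cdot2^{-q}\le2^{-\ell}$. This is a sum of $W^{O(1)}$ fractions in $y$, each of weight $W^{O(1)}$. It is defined on $C''$, because all evaluation points lie in bands on which the respective $R_i$ are defined. □

### 3.3 Algorithm

Fix an expression of length $L$ and depth $h$. We regard each subexpression as a function of the free variables and of the variables eliminated above it. There are at most $h$ of these. The recursive procedure below receives a subexpression $f$ and a precision $e$, and returns a tower function.

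**Algorithm 1** Partitioning Procedure for Nested Problems

**Step 1** If $f$ is a constant, a variable or an indicator, return it exactly, as a tower function of height one.

**Step 2** If $f$ is a sum or a product, call the procedure on both operands with precision $e+L+2$. Combine the results by Lemma 3.

**Step 3** If $f$ is an elimination applied to $g$, call the procedure on $g$ with precision $e+1$, and divide the result by $2^{L+1}$.

- **Step 3.1** For an infimum, supremum or essential supremum, apply Theorem 5 with precision $e+L+2$.
- **Step 3.2** For an integral, apply Theorem 6 with precision $e+L+2$.

In both cases multiply the outcome by $2^{L+1}$ and return it.

*Remark 1* The result of Step 3.1, lowered by $2^{-e}$, plays the role of a Benders optimality constraint. It is valid and nearly tight for all values of the complicating variables at once, so each subproblem is visited only once.

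### 3.4 Theoretical convergence

**Theorem 7** (Finite Convergence and Complexity) *Every expression defines a bounded Borel function. For an expression $f$ of length $L$ and depth at most $h$, Algorithm 1 with precision $\ell$ runs in time $(L+\ell)^{2^{O(h)}}$. It returns a partition of the cube into sets described by quantifier-free formulas and, on each set, a fraction that is everywhere within $2^{-\ell}$ of $f$. If $f$ has no free variables, the output is a rational number.*

*Proof* *Accuracy.* We use induction on subexpressions. A subexpression of length $L'$ has modulus at most $2^{L'}\le2^L$. The error in Step 2 is therefore at most $(2^{L+1}+1)2^{-e-L-2}\le2^{-e}$. In Step 3 the scaled function has modulus at most $1$. The four eliminations do not increase uniform distances, so the error there is at most $2^{-e-1}+2^{L+1}2^{-e-L-2}=2^{-e}$. As $e$ is arbitrary, each subexpression is a uniform limit of semialgebraic functions. It is thus Borel, and the next elimination is well defined.

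*Size.* All precisions are $\ell+O(L^2)$, and all heights are at most $2h+1$. Let $w_i$ be the largest width produced for a subexpression with at most $i$ nested eliminations. Such a subexpression is formed by sums and products from at most $L$ operands, each treated in Step 1 or Step 3. Lemma 3 and Theorems 5 and 6 give

$$
w_0=L^{O(1)},\qquad w_{i+1}\le(w_i+L+\ell)^{O(1)} .
$$

Hence $w_h=(L+\ell)^{2^{O(h)}}$. It follows that there is a number $\Omega=(L+\ell)^{2^{O(h)}}$ such that all families, including the auxiliary ones, are $\Omega$-bounded and all fractions have weight at most $\Omega$.

*Time.* All polynomials involve $h+O(1)$ variables, so each algebraic operation above takes time $\Omega^{O(h)}$. A node of a tower is a connected component of a subset of the cube given by signs of the families on its path. Theorem 2 therefore lists and describes the children of a node in time $\Omega^{2^{O(h)}}$. These descriptions are used only for membership tests and for the output. They are never inserted into the families. Since the height is $O(h)$, each tower has $\Omega^{2^{O(h)}}$ nodes.

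It remains to make the discrete choices in the proofs. These are the node containing a given cell, the section giving an optimal value, the set $J$, and the data $P,d,i,c_j$ in Theorem 3. Each choice is constant over the node concerned. It can thus be read off above one sample point of that node, using Theorem 2. The total time is $\Omega^{2^{O(h)}}=(L+\ell)^{2^{O(h)}}$. □

## 4 Computational consequences

Let $x_1,\dots,x_n$ be the vertices of a rooted forest of *height* at most $h$, meaning that every path from a root to a leaf has at most $h$ vertices. Write $y_i$ for the vector of proper ancestors of $x_i$. Each variable is either a decision or random, and the random variables are independent and uniform on $[0,1]$. Each vertex has a piecewise polynomial cost $p_i(y_i,x_i)$ and a set $K_i$ given by a Boolean combination of polynomial inequalities with rational coefficients. A *policy* makes each decision a Borel function of its random ancestors, with values in $[0,1]$. We consider

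$$
\begin{aligned}
p^*=\inf_{\text{policies}}\ &\mathbb E\sum_{i=1}^np_i(y_i,x_i)\\
\text{s.t. }\ &(y_i,x_i)\in K_i\ \text{ almost surely},\quad i=1,\dots,n.
\end{aligned}\tag{8}
$$

When the forest is a single path, this is the usual multistage problem with $h$ variables in all. In that case any piecewise polynomial joint density $\rho$ is covered, with arbitrary dependence between stages. One places at the last vertex the cost $\rho\sum_ip_i$ and the constraint "$\rho=0$ or all constraints hold".

**Theorem 8** *For problem (8) of length $L$, feasibility can be decided exactly in time $L^{2^{O(h)}}$. If it is feasible, then in time $(L+\ell)^{2^{O(h)}}$ one can compute $p^*$ to within $2^{-\ell}$, and quantifier-free descriptions of decision rules $x_i=\pi_i(y_i)$ that form a feasible policy of cost at most $p^*+2^{-\ell}$.*

*Proof* Let $S=2^L\ge\sum_i\sup|p_i|$. From the leaves upward we define a feasibility indicator $\chi_i(y_i)$ and a value $v_i(y_i)$. With $j$ ranging over the children of $i$, put

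$$
F_i=\mathbf 1_{K_i}\prod_j\chi_j,\qquad G_i=p_i+\sum_jv_j,
$$

and

$$
\begin{aligned}
&\chi_i=\sup_{x_i}F_i, &&v_i=\inf_{x_i}\big(G_i+2S(1-F_i)\big) &&\text{if $x_i$ is a decision},\\
&\chi_i=1-\operatorname*{ess\,sup}_{x_i}(1-F_i), &&v_i=\int_0^1G_i\,dx_i &&\text{if $x_i$ is random}.
\end{aligned}
$$

These are expressions of length $L^{O(1)}$ and depth at most $h$. Since $F_i$ and $\chi_i$ take only the values $0$ and $1$, Theorem 7 with precision $2$ determines them exactly.

Let $S_i$ be the sum of $\sup|p_j|$ over the subtree of $i$. By induction, $G_i$ and $v_i$ are at least $-S_i$ everywhere, $G_i\le S_i$ where $F_i=1$, and $v_i\le S_i$ where $\chi_i=1$. So, for a decision with $\chi_i(y_i)=1$,

$$
v_i(y_i)=\inf\{G_i(y_i,x):F_i(y_i,x)=1\}. \tag{9}
$$

Let $v$ be the sum of the $v_i$ over the roots. For any policy, telescoping gives

$$
\mathbb E\sum_ip_i-v=\sum_i\mathbb E(G_i-v_i). \tag{10}
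$$

A random $x_i$ is independent of $y_i$, so its term in (10) vanishes.

Suppose that a policy is feasible. Induction from the leaves, with Fubini's theorem at random vertices, shows that $F_i=\chi_i=1$ almost surely for all $i$. In particular $\chi_i=1$ at every root. By (9) and (10), the cost is at least $v$.

Conversely, suppose that $\chi_i=1$ at every root. Let $\eta=2^{-\ell}/(3n)$, and compute $\tilde G_i$ within $\eta$ of $G_i$ by Theorem 7. For a decision $i$, consider the set

$$
\{x: F_i(y,x)=1,\ \ \tilde G_i(y,x)\le\tilde G_i(y,x')+\eta\ \text{ whenever }F_i(y,x')=1\}.
$$

It is semialgebraic, and nonempty if $\chi_i(y)=1$. Let $\pi_i(y)$ be the midpoint of its leftmost component, or $0$ if it is empty. This definition uses $O(1)$ quantifiers, so Theorem 2 describes the graph of $\pi_i$ within the stated time.

Under these rules, induction from the roots gives $\chi_i=F_i=1$ almost surely. The policy is therefore feasible. By (9), each decision contributes at most $3\eta$ to (10), so the cost is at most $v+2^{-\ell}$. As $\ell$ is arbitrary, $p^*=v$, and Theorem 7 approximates this number. □

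Now let $\mathscr K\subseteq[0,1]^n$ be defined by polynomial inequalities and equalities, and let $p$ be a polynomial, all with rational coefficients. The *interaction graph* joins two variables if they occur in the same constraint or in the same monomial of $p$. Its *treedepth* is the least height of a rooted forest on the variables in which every edge joins a vertex to one of its ancestors. For example, a problem that splits into any number of subproblems of at most $b$ variables, once $k$ variables are fixed, has treedepth at most $k+b$.

**Corollary 1** *If the data have length $L$ and treedepth at most $h$, then in time $(L+\ell)^{2^{O(h)}}$ one can:*

1. *decide whether $\mathscr K$ is empty and, if it is not, find $x\in\mathscr K$ with real algebraic coordinates and $p(x)\le\min_{\mathscr K}p+2^{-\ell}$;*
2. *compute the volume of $\mathscr K$ to within $2^{-\ell}$.*

*Proof* A suitable forest is found in time $L^{O(h)}$ by trying every root in every connected component, recursively. The variables of a constraint or monomial lie on one path, and we assign it to the deepest of them. This gives an instance of (8) without random variables. Each coordinate of the point from Theorem 8 is determined by the at most $h$ rules on its path, so Theorem 2 computes it.

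For the volume, put $V_i=\int_0^1\mathbf 1_{K_i}\prod_jV_j\,dx_i$, with $j$ ranging over the children of $i$. By Fubini's theorem, the volume is the product of the $V_i$ over the roots. Theorem 7 applies to this expression. □

The ability to integrate also allows long horizons when the noise is Gaussian. Let states $s$ and controls $u$ range over $[0,1]^k$. For $t=1,\dots,T$ we are given a piecewise polynomial cost $c_t(s,u)$ with $|c_t|\le1$, a piecewise polynomial map $f_t(s,u)$ into $[0,1]^k$, and a constraint set $K_t$, described as above, that leaves at least one control for every state. The next state is $f_t(s,u)$ plus centred Gaussian noise with covariance $\sigma^2I$ and density $\varphi$, where $\sigma\in(0,1]$ is rational. The process stops, at no further cost, when it leaves the cube. Its value functions are $V_{T+1}=0$ and

$$
V_t(s)=\inf_{u:\,(s,u)\in K_t}\Big\{c_t(s,u)+\int_{[0,1]^k}\varphi\big(s'-f_t(s,u)\big)V_{t+1}(s')\,ds'\Big\}. \tag{11}
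$$

**Theorem 9** *Fix $k$, and let $L\ge T$ be the length of the data in (11). A piecewise rational function uniformly within $2^{-\ell}$ of $V_1$ can be computed in time polynomial in $L$, $\ell$ and $1/\sigma$.*

*Proof* Put $\eta=2^{-\ell-1}/(T(T+2))$. Truncate the exponential series at order $O(k/\sigma^2+\log(1/\eta))$ and round the normalizing constant. This gives a rational polynomial $\psi$, of polynomial length, with $|\psi-\varphi|\le\eta$ on $[-1,1]^k$.

Start with $\tilde V_{T+1}=0$. Suppose that $\tilde V_{t+1}$ is an expression of depth at most $2k$ with uniform error $\varepsilon_{t+1}\le(T-t)(T+2)\eta$. Since $|V_{t+1}|\le T$, we have $|\tilde V_{t+1}|\le T+1$. The function

$$
z\mapsto\int_{[0,1]^k}\psi(s'-z)\,\tilde V_{t+1}(s')\,ds'
$$

is a polynomial whose coefficients are expressions of depth at most $2k$ without free variables. Evaluate them by Theorem 7 and round them to dyadic numbers, with total error at most $\eta$. The resulting polynomial $q_t$ has degree at most $\deg\psi$, and its length has a polynomial bound independent of $t$. On the cube it differs from $\int\varphi(s'-z)V_{t+1}(s')\,ds'$ by at most $\varepsilon_{t+1}+(T+2)\eta\le1$. Put

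$$
\tilde V_t(s)=\inf_u\big\{c_t+q_t(f_t)+(2T+4)(1-\mathbf 1_{K_t})\big\}.
$$

The penalty is exact because $|c_t+q_t(f_t)|\le T+2$. Hence $\varepsilon_t\le\varepsilon_{t+1}+(T+2)\eta$. Letting $\ell\to\infty$ shows that $V_t$ is Borel, so the recursion is well defined. After $T$ steps, each of polynomial cost, $\varepsilon_1\le2^{-\ell-1}$. A last application of Theorem 7 to $\tilde V_1$ finishes the proof. □

We finally show that the dependence on $h$ is necessary. The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. The reduction combines the familiar encoding of subset sum on a path (see, e.g., [5]) with the grouping argument of Pătraşcu and Williams [19].

**Theorem 10** *Consider sets $\mathscr K$ defined by inequalities of degree at most two.*

1. *Under ETH there is $c>0$ such that, for every $h\ge2$ and instances of treedepth at most $h$, emptiness cannot be decided in time $O(L^{c2^h})$, and the volume cannot be computed to within $2^{-\ell}$ in time $O((L+\ell)^{c2^h})$.*
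2. *Both tasks are NP-hard on every class of interaction graphs that is closed under subgraphs and has unbounded treedepth.*

*Proof* Take a subset sum instance with $m$ positive integers, total $N-1$ and target $t$. Split the integers into $q$ nearly equal groups, and let $S_j$ be the set of subset sums of group $j$. With $\gamma=1/(2q+2)$, impose on $x\in[0,1]^{q+1}$ the conditions

$$
Nx_0\in[0,\gamma],\qquad N(x_j-x_{j-1})\in S_j+[0,\gamma]\quad(1\le j\le q),\qquad Nx_q\in[t,t+\tfrac12].
$$

A union of disjoint closed intervals is described by two linear inequalities and one quadratic inequality per gap. The interaction graph is a path. The first two groups of conditions force $Nx_q$ to exceed a subset sum by an amount in $[0,\frac12]$. So the set is empty if the instance has no solution, and otherwise its volume is at least $(\gamma/N)^{q+1}$.

For the first claim, the sparsification lemma [13] and the standard reduction from 3-SAT give $c_0>0$ such that subset sum with $m$ integers of $O(m)$ bits cannot be solved in time $O(2^{c_0m})$. Fix $h\ge2$ and take $q=2^h-2\ge2^{h-1}$. Repeated bisection shows that the path has treedepth at most $h$. The length and the required precision are at most $2^{m/q}$ times a polynomial in $m$. Either algorithm would solve subset sum in time $2^{2cm}$ times a polynomial, which is impossible for $c=c_0/3$.

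For the second claim take $q=m$, so that the reduction takes polynomial time. The height of a depth-first search forest bounds the treedepth from above. A class of unbounded treedepth that is closed under subgraphs therefore contains every path. □

## 5 Conclusions and future plans

Partitioning to bounded depth makes nonconvex polynomial problems on the cube solvable in time polynomial in the input length and the number of digits. This remains true with exact constraints, discontinuous value functions and continuous distributions. For constrained POPs on graph classes closed under subgraphs, Corollary 1 and Theorem 10 show that bounded treedepth is both sufficient and, unless P = NP, necessary.

Our procedure differs from that of [15], and we prove nothing about finite termination of the latter. The constants in our exponents are large, and the procedure has not been implemented. Feasibility is decided exactly, but optimal values are only approximated. Comparing them exactly with a rational number already contains the sum-of-square-roots problem at treedepth one. It would be of interest to reduce the weight of the fractions in Theorem 3, and to integrate over a whole block of variables at singly exponential cost.
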